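# The Reference Measure Sets a Sharp Tractability Threshold for Generalized Sinkhorn DRO with Smooth Conjugates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Sinkhorn distributionally robust optimization (DRO) penalizes a transport plan by its $f$-divergence from $\mathbb P\otimes\nu$, where $\mathbb P$ is the nominal distribution and $\nu$ is a fixed reference measure. Yang, Zhou and Lu showed that, if the conjugate $f^*$ is smooth, stationary points can be found with polynomially many samples, regardless of data size and dimension. They present $\nu$ as a harmless substitute for the adversary's distribution $\mathbb Q$, which would give the symmetric Sinkhorn distance. We determine how far their guarantee extends along the references $(1-\theta)\nu+\theta\mathbb Q$.

Let $f^*$ be smooth, let $f(0)$ be finite, and let $t_f\in(1,\infty]$ be the right endpoint of the domain of $f$. If $\theta>1/t_f$, reaching a constant accuracy that depends only on $f$ and $\theta$ is NP-hard. It also requires, unconditionally, $\Omega(\sqrt m)$ samples from a data set of size $m$. Both bounds hold for the quadratic cost, one scalar parameter, a fixed convex–concave loss and bounded problem constants. On the same instances the Wasserstein objective has a closed form, and the fixed-reference problem needs $O(1)$ samples.

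If $\theta<1/t_f$, we give a nested stochastic algorithm with polynomial complexity independent of data size and dimension. It assumes a finitely supported $\mathbb P$, smooth Lipschitz losses and bounded variances. The threshold is thus $0$ for the $\chi^2$-divergence and $\alpha$ for smoothed CVaR at level $\alpha$. The boundary case $\theta=1/t_f>0$ and the KL-divergence are not covered.

**Keywords:** Distributionally Robust Optimization; Sinkhorn Distance; Lower Bounds; NP-hardness; Nested Stochastic Optimization.

## 1 Introduction

A model fitted to one distribution is often used on another. Distributionally robust optimization (DRO) prepares for this by training against an adversary. The adversary may replace the nominal distribution $\mathbb P$ by another distribution $\mathbb Q$, and pays a penalty that measures the distance between them. The choice of distance decides which shifts are modeled, and whether the training problem can be solved.

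The Sinkhorn distance (Cuturi, 2013) adds to the transport cost of a coupling $\gamma$ its divergence from the product $\mathbb P\otimes\mathbb Q$ of its marginals. This distance is symmetric, and its regularizer is usually regarded as a computational aid. Sinkhorn DRO (Wang et al., 2025) uses a variant that measures the divergence from $\mathbb P\otimes\nu$, for a fixed measure $\nu$. Yang, Zhou and Lu (2025) allow any $f$-divergence with a smooth conjugate. They prove that nested stochastic gradient descent (SGD) finds an $\varepsilon$-stationary point with $O(\varepsilon^{-8})$ samples, for nonconvex losses and independently of data size and dimension.

Yang et al. list symmetry among the reasons for using the Sinkhorn distance. After their definition, they remark that the two regularizers differ by a constant which leaves the solution unchanged. For the KL-divergence the difference is $\mathrm{KL}(\mathbb Q|\nu)$. This is constant once $\mathbb Q$ is given, but $\mathbb Q$ is the adversary's variable, so the two DRO problems differ. Their theorems concern $\mathbb P\otimes\nu$ and are unaffected. One may still hope to extend them to the symmetric distance, since the adversary's problem remains a concave maximization.

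In this work, we show that such an extension is impossible, and we locate the point where it fails. We join the two models through the reference $(1-\theta)\nu+\theta\mathbb Q$, with $\theta\in[0,1]$. The answer depends on $f$ only through $t_f=\sup\{t:f(t)<\infty\}$.

### 1.1 Summary of Contributions

All results assume that $f^*$ is smooth, $f(0)<\infty$ and $t_f>1$.

- For every $\theta>1/t_f$, which includes the symmetric case $\theta=1$, we prove NP-hardness at an accuracy depending only on $f$ and $\theta$. The loss is convex in a scalar parameter and concave in the data, and all constants in the guarantee of Yang et al. stay bounded. Regularization therefore turns an easy Wasserstein DRO problem into an NP-hard one.
- In the same range, we prove without complexity assumptions that $\Omega(\sqrt m)$ nominal samples are needed for data sets of size $m$. No guarantee independent of data size and dimension is possible, even with unlimited computation.
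- For every $\theta<1/t_f$, we derive a new dual formulation and a nested algorithm. For finitely supported $\mathbb P$, under the assumptions of Yang et al. on the loss and the cost, its sample complexity is polynomial and independent of data size and dimension. The threshold in the lower bounds is therefore sharp.

## 2 Related Work

***DRO.*** Wasserstein DRO with a convex cost is tractable when the loss is concave in the data (Mohajerin Esfahani and Kuhn, 2018). Entropic versions with a fixed reference were developed by Wang et al. (2025) and Azizian et al. (2023), and appear in the framework of Blanchet et al. (2023). The algorithms of Wang et al. (2025), Wang (2025) and Yang et al. (2025) all use the fact that a fixed reference decouples the nominal samples. Smooth conjugates were used for nonconvex $f$-divergence DRO by Jin et al. (2021).

***Sinkhorn Distance.*** Terjék and González-Sánchez (2022) study $f$-divergence regularization against $\mathbb P\otimes\mathbb Q$ when both marginals are given. When one marginal varies, the choice of reference matters. Chizat (2023) examines this for entropic barycenters, and Guo (2026) notes it for DRO. For the KL-divergence and the quadratic cost, minimizing the symmetric distance over $\mathbb Q$ is maximum-likelihood deconvolution (Rigollet and Weed, 2018). We are not aware of an earlier lower bound for DRO with the symmetric generalized distance, or of an earlier threshold in the reference measure.

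***Hardness of Related Problems.*** NP-hardness is known for $k$-means (Aloise et al., 2009), which restricts the number of atoms, and for Wasserstein barycenters (Altschuler and Boix-Adserà, 2022), which involve many marginals. Our adversary has one prescribed marginal and no restriction on atoms.

Our proof uses three earlier ideas:

- describing a coupling by its posteriors and bounding its value by a supporting line, as in Bayesian persuasion (Kamenica and Gentzkow, 2011);
- the hardness of quadratic inequalities on the nonnegative orthant (Murty and Kabadi, 1987);
- the collision argument from property testing (Goldreich and Ron, 2002).

## 3 Notations

We write $\zeta\sim\mathbb P$ for nominal data, $\xi$ for perturbed data and $x\in\mathbf R^d$ for the parameter. The distribution $\mathbb P$ is finitely supported, and $\nu$ is a probability measure. The loss is $\ell(x;\xi)$ and the cost is $c(\zeta,\xi)$. The regularization parameters are $\lambda,\beta>0$, and $\tau=\lambda\beta$.

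We write $D_f(\gamma|\gamma')=\int f(\mathrm d\gamma/\mathrm d\gamma')\,\mathrm d\gamma'$ and $f^*(y)=\sup_{t\ge0}\{ty-f(t)\}$. The Euclidean and operator norms are $\|\cdot\|$. Positive and negative parts are $y_+$ and $y_-$, so that $y=y_+-y_-$.

For a function $h$ of $\zeta$, we put $\bar h=\mathbb E_{\mathbb P}h$. We write $\|h\|_p$ for its $L^p(\mathbb P)$ norm and $\langle\cdot,\cdot\rangle_{\mathbb P}$ for the $L^2(\mathbb P)$ inner product. The symbol $\lesssim$ hides a factor polynomial in $G,L,\sigma,\delta,\lambda,\tau,1/\tau$ (see Assumption 2), with coefficients depending only on $f$ and $\theta$.

## 4 Regularized DRO with an Interpolated Sinkhorn Distance

**Definition 1 (Interpolated Sinkhorn Distance).** For $\theta\in[0,1]$ and a coupling $\gamma$ with marginals $\mathbb P$ and $\mathbb Q$, let
$$D_\theta(\gamma)=D_f\big(\gamma\,\big|\,\mathbb P\otimes((1-\theta)\nu+\theta\mathbb Q)\big).$$
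Define $W_\theta(\mathbb P,\mathbb Q)=\inf_\gamma\{\mathbb E_\gamma[c(\zeta,\xi)]+\beta D_\theta(\gamma)\}$, where $\gamma$ ranges over these couplings.

We study the problem
$$\min_{x\in\mathbf R^d}F_\theta(x),\qquad F_\theta(x)=\sup_{\mathbb Q\ll\nu}\big\{\mathbb E_{\mathbb Q}[\ell(x;\xi)]-\lambda W_\theta(\mathbb P,\mathbb Q)\big\}.\tag{1}$$
The case $\theta=0$ is the problem of Yang et al. (2025), and $\theta=1$ uses the symmetric distance. A point is *$\varepsilon$-stationary* if $F_\theta$ has a gradient of norm at most $\varepsilon$ there. When $F_\theta$ is convex, a subgradient suffices.

**Assumption 1.** The function $f:[0,\infty)\to\mathbf R\cup\{\infty\}$ is convex and lower semicontinuous, with $f(1)=0$, $f(0)<\infty$ and $t_f>1$. Its conjugate $f^*$ is $M$-smooth.

**Assumption 2.** For all $x$, all $\zeta$ in the support of $\mathbb P$ and all $\xi$ in the support of $\nu$:

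- $\ell(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth.
- $\mathrm{Var}_\nu\,\ell(x;\cdot)\le\sigma^2$, $\mathrm{Var}_\nu\,c(\zeta,\cdot)\le\delta^2$ and $\mathrm{Var}_{\mathbb P}\,c(\cdot,\xi)\le\delta^2$.
- The initial point satisfies $F_\theta(x_0)-\inf F_\theta\le\Delta$.

These are the assumptions of Yang et al., together with $f(0)<\infty$ and $t_f>1$. Both of their examples of smooth conjugates qualify.

**Example 1.** The $\chi^2$-divergence has $f(t)=(t-1)^2$, so $1/t_f=0$.

**Example 2.** Smoothed CVaR at level $\alpha\in(0,1)$ has $f^*(y)=\alpha^{-1}\log(1-\alpha+\alpha e^y)$, so $1/t_f=\alpha$.

**Remark 2.** The number $1/t_f$ has a simple meaning. If $D_\theta(\gamma)$ is finite, then $\mathbb Q\le t_f((1-\theta)\nu+\theta\mathbb Q)$. For $\theta<1/t_f$ this bounds $\mathrm d\mathbb Q/\mathrm d\nu$. For $\theta>1/t_f$, the adversary can concentrate on arbitrarily small sets at a bounded price.

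## 5 Lower Bounds Above the Threshold

### 5.1 Hard Instances and Main Result

Let $H(x)=x^2/2$ for $|x|\le2$, and $H(x)=2|x|-2$ otherwise. All hard instances use the loss
$$\ell(x;\xi)=H(x)-J(x)\|\xi\|^2,\qquad J(x)=2+H(x)-H(x-1)\in[0,4],\tag{2}$$
for $x\in\mathbf R$ and $\|\xi\|\le1$. This loss is concave in $\xi$. Up to a term independent of $x$, it is a convex combination of $H(x)$ and $H(x-1)$. Hence it is convex, $2$-Lipschitz and $1$-smooth in $x$.

Let $\mathcal I(C)$ be the class of instances with the following properties:

- The loss is (2), and $c(\zeta,\xi)=\|\zeta-\xi\|^2$.
- $\nu$ is uniform on the unit ball of $\mathbf R^m$, and $\mathbb P$ is uniform on $m$ points of $\mathbf R^m$.
- $\lambda$ and $1/\beta$ lie in $[1,C]$.
- Assumption 2 holds with $G=\sigma=2$, $L=\delta=\Delta=1$ and $x_0=0$.

**Theorem 3 (Lower bounds).** *Let Assumption 1 hold and fix $\theta\in(1/t_f,1]$. There are constants $C$ and $\varepsilon>0$, depending only on $f$ and $\theta$, with the following property. Consider a randomized algorithm that, on every instance in $\mathcal I(C)$, returns a point within $\varepsilon$ of the minimizer of $F_\theta$ with probability at least $2/3$.*

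*(a) If it runs in polynomial time on explicitly given rational data, then $\mathrm{NP}\subseteq\mathrm{BPP}$. More precisely, the task is NP-hard under a reduction that makes a constant number of calls.*

*(b) If it accesses $\mathbb P$ only through independent samples, then it needs $\Omega(\sqrt m)$ samples in the worst case, for infinitely many $m$.*

*The same bounds hold for finding an $\varepsilon$-stationary point.*

**Remark 4.** Both neighboring problems are easy on $\mathcal I(C)$.

- Without regularization ($\beta=0$), the worst perturbation of $\zeta$ is the projection of $\lambda\zeta/(\lambda+J(x))$ onto the ball. The objective then has a closed form.
- For $\theta=0$, the theorem of Yang et al. applies. Their inner initial gap is bounded if the inner loop starts at $H(x)-\lambda\|\zeta\|^2$, so their algorithm needs $O(1)$ samples.

In our construction the nominal points lie outside the support of $\nu$, as their model permits. Appendix E also treats points inside the ball. In that case time polynomial in $m,\lambda,1/\beta,1/\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

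### 5.2 Construction

Given points $z_1,\dots,z_m\in\mathbf R^m$ and a radius $\varrho>0$, put $u=\varrho\xi$ and define
$$V(s)=(1-\theta)f(0)+\sup_\gamma\Big\{\mathbb E_\gamma\big[2\langle z,u\rangle-s\|u\|^2\big]-D_\theta(\gamma)\Big\}.\tag{3}$$
Here $\mathbb P$ is identified with the uniform law on the indices, and $\gamma$ ranges over couplings of $\mathbb P$ with any $\mathbb Q\ll\nu$. The function $V$ is finite and convex, with slopes in $[-\varrho^2,0]$. Solving the DRO problem reveals these slopes (see Appendix A).

**Lemma 5 (Minimizers reveal slopes).** *Let $\theta\in[0,1]$ and $s>0$. Use the loss, cost and reference of Section 5.1, with $\zeta_i=z_i/(s\varrho)$ and $\beta=1/(s\varrho^2)$. Then $F_\theta$ is convex and has a unique minimizer $x^*\in[0,1]$, with $F_\theta(0)-F_\theta(x^*)\le1$. Moreover,*
$$-\varrho^2x^*\in\partial V(s')\quad\text{for some }s'\in(s,\,s+3s/\lambda).$$
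*For $\varepsilon<1$, every $\varepsilon$-stationary point is within $\varepsilon$ of $x^*$.*

We next encode a graph. For a $3$-regular graph $\mathcal G$ on $N$ vertices, with parallel edges allowed, let $\mathrm{cut}(\mathcal G)$ be the largest fraction of edges in a cut. Fix rationals $0<c_0<c_1\le1$, and set $\omega=(c_1-c_0)/8$ and $\Lambda=6/\omega^3$. The next lemma is proved in Appendix B.

**Lemma 6 (A quadratic form with a gap).** *From $\mathcal G$ one can construct in polynomial time a symmetric $2N\times2N$ matrix $B$ with constant diagonal, $\|B\|<\Lambda$ and $B\mathbf1=-(c_0+c_1)\mathbf1$, such that:*

- *If $\mathrm{cut}(\mathcal G)\le c_0$, then $y^\top By\le-\omega\|y_+\|^2+\Lambda\|y_-\|^2$ for all $y\in\mathbf R^{2N}$.*
- *If $\mathrm{cut}(\mathcal G)\ge c_1$, then there is $y^\star\in\{0,1\}^{2N}$ with $N$ ones such that $y^\top By\ge\omega\|y\|^2$ for both $y=y^\star$ and $y=\mathbf1-y^\star$.*

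When the adversary concentrates on small sets, it effectively pays the divergence generated by
$$f_\theta(t)=\theta f(t/\theta),\qquad f_\theta^*=\theta f^*.$$
The condition $\theta>1/t_f$ says that $1$ lies in the interior of the domain of $f_\theta$. The next lemma selects two density levels $a,b$ to represent the Boolean values (see Appendix C).

**Lemma 7 (Two density levels).** *Let Assumption 1 hold and let $\theta>1/t_f$. There exist distinct $a,b$ in the domain of $f_\theta$, a real $\eta_0$, and rationals $p\in(0,\frac12]$, $\mu>0$ and $\epsilon_0\in(0,1/\Lambda]$, such that $(1-p)a+pb=1$ and $\Gamma:=U_{\rm yes}-U_{\rm no}>0$. Here, with $y_t=(t-a)/(b-a)$,*
$$U_{\rm yes}=\mu(b-a)^2(1+\omega\epsilon_0)p-(1-p)f_\theta(a)-pf_\theta(b),$$
$$U_{\rm no}=\sup_{t\ge0}\Big\{\mu(b-a)^2\big[(1-\omega\epsilon_0)(y_t)_+^2+(1+\Lambda\epsilon_0)(y_t)_-^2\big]-f_\theta(t)-\eta_0(t-1)\Big\}.$$

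**Remark 8 (Technical Novelty).** The adversary may mix arbitrary posteriors, and for a general $f$ we cannot describe its optimal choice. Lemmas 6 and 7 make this unnecessary. For a graph with no large cut, they bound every posterior by a sum of identical scalar functions. A constant dual variable then bounds the value of all couplings at once.

Fix an integer $n_0\ge1$ such that $2pn_0$ is an integer, and let $m=2Nn_0$. Using $n_0$ diagonal blocks, define
$$A=I+\epsilon_0(B\oplus\dots\oplus B),\qquad z_i=\sqrt{m\mu}\,A^{1/2}e_i.\tag{4}$$
Then $0\prec A\preceq2I$. The numbers $\|z_i\|^2$ are equal and at most $2\mu m$, and $\mathbb E_{\mathbb P}[zz^\top]=\mu A\preceq2\mu I$. These points transfer the gap to $V$ (see Appendix D).

**Lemma 9 (Value gap).** *Under the hypotheses of Lemma 7, there are rationals $1<s_0<S$ and constants $\varrho_0,v_0$, independent of $\mathcal G$ and $N$, such that for the points (4) and every $\varrho\ge\varrho_0$,*
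$$V(s_0)-V(S)\ \begin{cases}\le v_0&\text{if }\mathrm{cut}(\mathcal G)\le c_0,\\ \ge v_0+\Gamma/2&\text{if }\mathrm{cut}(\mathcal G)\ge c_1.\end{cases}$$

### 5.3 Proof Sketch of Theorem 3

By Lemma 5, one call to the algorithm estimates one slope of $V$. The slopes are monotone and bounded, so a Riemann sum with a constant number of terms estimates $V(s_0)-V(S)$ to within $\Gamma/4$. By Lemma 9 this decides the gap version of Max-Cut, which gives (a).

For (b), we rotate the data at random. The algorithm then learns only the inner products of its samples. These say nothing about the graph until two samples correspond to adjacent vertices, which takes $\Omega(\sqrt m)$ draws. The complete proof is in Appendix E.

## 6 Algorithm Design and Convergence Analysis Below the Threshold

Throughout this section $\theta<1/t_f$. In particular $t_f$ is finite and $0\le(f^*)'\le t_f$.

### 6.1 Dual Formulation

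For a function $h$ of $\zeta$, the map $\psi\mapsto\mathbb E_{\mathbb P}f^*(h+\theta\psi)$ is a contraction of $\mathbf R$ with modulus $\theta t_f$. Let $\psi(h)$ be its fixed point, and define
$$R(h)=(f^*)'\big(h+\theta\psi(h)\big),\qquad q(h)=\frac{(1-\theta)R(h)}{1-\theta\bar R(h)}.\tag{5}$$
Write $Z=\ell(x;\xi)-\lambda c(\zeta,\xi)$. For a function $\eta$ of $\zeta$, put
$$\mathcal L(x,\eta)=\bar\eta+\tau(1-\theta)\,\mathbb E_{\xi\sim\nu}\,\psi\big((Z-\eta)/\tau\big).$$
We write $\nabla_1$ for the gradient in $x$, and $\nabla_2$ for the $L^2(\mathbb P)$ gradient in $\eta$. The next theorem is proved in Appendix F.

**Theorem 10 (Dual formulation and error bound).** *Let Assumptions 1 and 2 hold and let $\theta<1/t_f$. Then $F_\theta(x)=\min_\eta\mathcal L(x,\eta)$. With $q=q((Z-\eta)/\tau)$,*
$$\nabla_1\mathcal L=\mathbb E_\nu[\bar q\,\nabla\ell(x;\xi)],\qquad\nabla_2\mathcal L=1-\mathbb E_\nu q.$$
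*The function $F_\theta$ is differentiable, and there is $K\lesssim1$ such that for all $x,x',\eta$,*
$$F_\theta(x')\le F_\theta(x)+\langle\nabla F_\theta(x),x'-x\rangle+\tfrac K2\|x'-x\|^2,\tag{6}$$
$$\|\nabla F_\theta(x)-\nabla_1\mathcal L(x,\eta)\|^2\lesssim\|\nabla_2\mathcal L(x,\eta)\|_\infty.\tag{7}$$

Inequality (7) replaces the gradient error bound of Yang et al., which relies on a separate scalar dual problem for each nominal sample. For $\theta>0$ the samples are coupled through $\psi$, but a batch of them is enough. Let $\hat{\mathbb P}$ be the empirical law of $k$ independent draws from $\mathbb P$, and let hats denote objects built from $\hat{\mathbb P}$. The next lemma is proved in Appendix G.

**Lemma 11 (Subsampling).** *Under the hypotheses of Theorem 10, $\mathbb E\|\nabla\hat F_\theta(x)-\nabla F_\theta(x)\|^2\lesssim k^{-1/2}$ for every $x$.*

### 6.2 Nested SGD and Its Convergence

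The algorithm keeps the two loops of Yang et al., but its inner loop solves for a whole batch of nominal samples.

**Algorithm 1 (Nested SGD with a nominal batch).** Given $x_0$ and an integer $k$, repeat the following for $t=0,\dots,k-1$. Each evaluation of $Z$ uses $x=x_t$ and a fresh $\xi\sim\nu$.

1. Draw $k$ points from $\mathbb P$ and form $\hat{\mathbb P}$.
2. Set $\eta^0=Z$. Iterate $\eta^{j+1}=\eta^j-k^{-2}\big[1-\hat q((Z-\eta^j)/\tau)\big]$, and choose $\eta$ uniformly from $\eta^0,\dots,\eta^{k^4-1}$.
3. Set $x_{t+1}=x_t-k^{-1/2}\,\mathbb E_{\hat{\mathbb P}}\big[\hat q((Z-\eta)/\tau)\big]\nabla\ell(x_t;\xi)$, using the same $\xi$ in both factors.

Output $\tilde x$, chosen uniformly from $x_0,\dots,x_{k-1}$.

**Theorem 12 (Convergence of Algorithm 1).** *Let Assumptions 1 and 2 hold and let $\theta<1/t_f$. Then*
$$\mathbb E\|\nabla F_\theta(\tilde x)\|^2\lesssim(1+\Delta)\,k^{-1/2}.$$
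*Hence an $\varepsilon$-stationary point is found with probability at least $2/3$ using polynomially many samples. The expected number of function evaluations and vector operations is also polynomial. Neither bound depends on the size of the support of $\mathbb P$ or on any dimension.*

The proof is in Appendix H. We have not optimized the exponents, since the purpose of this theorem is to locate the threshold.

## 7 Conclusion

Under Assumption 1, the polynomial guarantee for generalized Sinkhorn DRO survives when the reference gives weight less than $1/t_f$ to the adversary's distribution. Above that weight it fails both computationally and statistically, even for a scalar convex–concave problem at constant accuracy. The symmetric distance always lies on the hard side. For the $\chi^2$-divergence, the model of Yang et al. is the only member of the family that admits such a guarantee. We do not settle the boundary case $\theta=1/t_f>0$, or divergences whose conjugate is not globally smooth, such as KL.

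# Appendix

We use the following consequences of Assumption 1.

- The function $f^*$ is nondecreasing and tends to $-f(0)$ at $-\infty$.
- Smoothness bounds $f^*$ above by a quadratic. Taking conjugates gives $\liminf_{t\to\infty}f(t)/t^2\ge1/(2M)>0$.

## A Proof of Lemma 5

The function $F_\theta$ is a supremum of convex functions. We have $2\langle\zeta,\xi\rangle=2\beta\langle z,u\rangle$ and $\|\xi\|^2=\beta s\|u\|^2$. Expanding the cost gives
$$F_\theta(x)=H(x)+\lambda\beta\,V\big(s+sJ(x)/\lambda\big)+\text{const}.$$
On $(-1,2)$ we have $H(x)=x^2/2$ and $J(x)=x+3/2$. Hence $F_\theta$ is $1$-strongly convex there, and
$$\partial F_\theta(x)=x+\varrho^{-2}\,\partial V\big(s+sJ(x)/\lambda\big)\subseteq[x-1,x].$$
It follows that there is a unique minimizer $x^*\in[0,1]$, and that $F_\theta(0)-F_\theta(x^*)\le1$. The optimality condition gives the stated inclusion, since $J(x^*)\in[3/2,5/2]$.

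By monotonicity, subgradients outside $(-1,2)$ have absolute value at least $1$. Inside this interval, strong convexity shows that they have absolute value at least $|x-x^*|$. This proves the last claim. ∎

## B Proof of Lemma 6

Let $\mathsf L$ be one sixth of the Laplacian of $\mathcal G$. Then $0\preceq\mathsf L\preceq I$, and its diagonal entries equal $1/2$. A convex function on a cube is maximized at a vertex, so
$$\max_{\varsigma\in[-1,1]^N}\varsigma^\top\mathsf L\varsigma=N\,\mathrm{cut}(\mathcal G).$$
For $y=(y',y'')\in\mathbf R^N\times\mathbf R^N$, write $w=y'-y''$ and $v=y'+y''=\bar v\mathbf1+v_\perp$, with $v_\perp\perp\mathbf1$. Define $B$ by
$$y^\top By=w^\top\mathsf Lw-(c_0+4\omega)N\bar v^2-\omega^{-1}\|v_\perp\|^2.\tag{8}$$
The diagonal of $B$ is constant, and $B\mathbf1=-2(c_0+4\omega)\mathbf1=-(c_0+c_1)\mathbf1$. Since $\|w\|^2+\|v\|^2=2\|y\|^2$, we have $\|B\|\le2/\omega<\Lambda$.

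Suppose that $\mathrm{cut}(\mathcal G)\le c_0$, and first let $y\ge0$. Then $w_i=\varsigma_iv_i$ for some $\varsigma\in[-1,1]^N$. Therefore
$$w^\top\mathsf Lw\overset{(i)}\le\big(\bar v\sqrt{c_0N}+\|v_\perp\|\big)^2\overset{(ii)}\le(c_0+2\omega)N\bar v^2+\Big(1+\frac1{2\omega}\Big)\|v_\perp\|^2,$$
where (i) is the triangle inequality for $\|\mathsf L^{1/2}\cdot\|$, and (ii) uses Young's inequality and $c_0\le1$. As $\omega\le1/8$, this gives $y^\top By\le-2\omega\|v\|^2\le-2\omega\|y\|^2$. For general $y$,
$$y^\top By\le-2\omega\|y_+\|^2+\frac4\omega\|y_+\|\|y_-\|+\frac2\omega\|y_-\|^2\le-\omega\|y_+\|^2+\Lambda\|y_-\|^2.$$

Suppose that $\mathrm{cut}(\mathcal G)\ge c_1$, with optimal signs $\varsigma\in\{\pm1\}^N$. Take $y^\star=\frac12(\mathbf1+\varsigma,\mathbf1-\varsigma)$. Both $y^\star$ and its complement have $w=\pm\varsigma$ and $v=\mathbf1$. For each of them, (8) is at least $4\omega N\ge\omega\|y\|^2$. ∎

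## C Proof of Lemma 7

Let $\mu_\infty=\liminf_{t\to\infty}f_\theta(t)/t^2\in(0,\infty]$.

**Case 1: $\mu_\infty<\infty$.** Then $f_\theta$ is finite and continuous on $[0,\infty)$. Take $a=\eta_0=0$ and $\epsilon_0=1/\Lambda$. Choose a rational $\mu$ with
$$(1-\omega\epsilon_0)\mu<\mu_\infty<(1+\omega\epsilon_0)\mu.$$
For a rational $b\ge2$, put $p=1/b$. Then
$$U_{\rm no}=\sup_{t\ge0}\{\mu(1-\omega\epsilon_0)t^2-f_\theta(t)\}$$
is finite and independent of $b$. On the other hand,
$$U_{\rm yes}=b\big[\mu(1+\omega\epsilon_0)-f_\theta(b)/b^2\big]-(1-1/b)f_\theta(0).$$
This tends to infinity along a sequence of rationals $b$ that realizes the lower limit. A large member of that sequence gives $\Gamma>0$.

**Case 2: $\mu_\infty=\infty$.** Choose $h\in(0,1)$ with $f_\theta(1+h)<\infty$. For a sufficiently large rational $\mu$, the function $\phi(t)=\mu t^2-f_\theta(t)$ satisfies
$$\phi(1-h)+\phi(1+h)>2\phi(1).$$
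It is upper semicontinuous, and $\phi(t)/t^2\to-\infty$. Hence
$$\Phi(\eta)=\max_{t\ge0}\{\phi(t)-\eta(t-1)\}$$
is finite and convex. Testing $t=1\pm h$ shows that $\Phi$ is coercive and that $\Phi>\phi(1)$ everywhere.

Fix a minimizer of $\Phi$, and let $\mathcal T$ be the corresponding compact set of maximizers. Then $1\notin\mathcal T$. The set $\mathcal T$ has points on both sides of $1$. Indeed, if they all exceeded $1$, so would the maximizers for a slightly larger $\eta$, and $\Phi$ would decrease. The other side is symmetric.

Let $\{a,b\}=\{\min\mathcal T,\max\mathcal T\}$, named so that $|a-1|\le|b-1|$. Then $p=(1-a)/(b-a)\in(0,\frac12]$. Since $\mu t^2-\mu(t-a)^2$ is affine, there are $\eta_0$ and $\phi_0$ with
$$\mu(t-a)^2-f_\theta(t)-\eta_0(t-1)=\phi_0-e(t).$$
Here $e\ge0$ is lower semicontinuous, vanishes exactly on $\mathcal T$, and satisfies $e(t)/t^2\to\infty$. Put $\mu'=\mu(b-a)^2$. Averaging the identity over $a$ and $b$, with weights $1-p$ and $p$, gives
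$$U_{\rm yes}=\phi_0+\mu'\omega\epsilon_0p.$$
The same identity gives
$$U_{\rm no}\le\phi_0+\sup_{t\ge0}\big\{\mu'\Lambda\epsilon_0(y_t)_-^2-e(t)\big\}.$$

Consider the closed set where $(y_t)_-^2\ge\omega p/(2\Lambda)$. It is disjoint from $\mathcal T$, so $e(t)/y_t^2$ is bounded below on it by a positive constant. For a small rational $\epsilon_0$, the expression in braces is therefore nonpositive there. Elsewhere it is at most $\mu'\omega\epsilon_0p/2$. Thus $\Gamma>0$.

If $p$ is irrational, then $p<1/2$, and we move $b$ slightly toward $1$ to make $p$ rational. This leaves $U_{\rm no}$ unchanged, since it depends on $b$ only through the sign of $b-a$. It changes $U_{\rm yes}$ continuously, so $\Gamma$ stays positive. ∎

## D Proof of Lemma 9

Let $C_1=2\mu\max(a,b)^2$. Fix a rational $\iota\in(0,\Gamma/(8C_1)]$ and put $s_0=1+\iota$.

**Step 1: an upper bound on $V$.** We claim that, for each fixed $\eta\in\mathbf R$,
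$$V(s)\le\eta+\sup_{u\in\mathbf R^m}\Big\{\mathbb E_{\mathbb P}f_\theta^*\big(2\langle z,u\rangle-\eta\big)-(s-\iota)\|u\|^2\Big\}+o(1)\tag{9}$$
as $\varrho\to\infty$, uniformly in $s$, $N$ and $\mathcal G$.

Put $g=2\langle z,u\rangle-\iota\|u\|^2-\eta$. Fenchel's inequality gives
$$D_\theta(\gamma)\ge\mathbb E_\gamma g-\theta\,\mathbb E_{\mathbb P\otimes\mathbb Q}f^*(g)-(1-\theta)\,\mathbb E_{\mathbb P\otimes\nu}f^*(g).$$
Substitute this into (3), and use the monotonicity of $f^*$ in the $\mathbb Q$ term. We obtain (9) with remainder $(1-\theta)\mathbb E_{\mathbb P\otimes\nu}[f^*(g)+f(0)]$.

Under $\mathbb P\otimes\nu$, let $Y=\langle z,u\rangle/\|u\|$. The direction of $u$ is uniform and $\|z\|^2\le2\mu m$, so $\mathbb EY^2\le2\mu$ and $\mathbb EY^8\le105(2\mu)^4$. Since $g\le Y^2/\iota-\eta$,
$$0\le f^*(g)+f(0)\le C_2(1+Y^4)$$
for a constant $C_2$. Hence $f^*(g)+f(0)$ has a bounded second moment.

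The event that $\|u\|\ge\sqrt\varrho$ and $|Y|\le\iota\sqrt\varrho/4$ fails with probability at most $\varrho^{-1/2}+32\mu/(\iota^2\varrho)$. On this event, $g\le-\iota\varrho/2-\eta$. By the Cauchy–Schwarz inequality, the remainder is at most
$$f^*(-\iota\varrho/2-\eta)+f(0)+O(\varrho^{-1/4}),$$
which tends to zero.

**Step 2: a lower bound on $V$.** Take finitely many vectors $r^j\in\mathbf R_+^m$ and probabilities $\pi_j$, with $\mathbb E_{\mathbb P}r^j=1$ and $\sum_j\pi_jr^j=\mathbf1$. Take points $u_j$ with $\|u_j\|<\varrho$, and let $\mathbb U_j$ be uniform on a small ball around $u_j/\varrho$.

The coupling $\gamma=\sum_j\pi_j(r^j\mathbb P)\otimes\mathbb U_j$ has marginals $\mathbb P$ and $\mathbb Q=\sum_j\pi_j\mathbb U_j\ll\nu$. The functional $D_f$ is jointly convex and homogeneous, hence subadditive. This gives
$$D_\theta(\gamma)\le\sum_j\pi_j\mathbb E_{\mathbb P}f_\theta(r^j)+(1-\theta)f(0).$$
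Shrinking the balls, we obtain
$$V(s)\ge\sum_j\pi_j\Big[2\big\langle\mathbb E_{\mathbb P}[r^jz],u_j\big\rangle-s\|u_j\|^2-\mathbb E_{\mathbb P}f_\theta(r^j)\Big].\tag{10}$$

**Step 3: the value at $s_0$.** We have $A\mathbf1=\alpha_0\mathbf1$, where $\alpha_0=1-\epsilon_0(c_0+c_1)$. For $r=a\mathbf1+(b-a)y$, definition (4) gives
$$\|\mathbb E_{\mathbb P}[rz]\|^2=\frac\mu m r^\top Ar=\frac{\mu(b-a)^2}m\,y^\top Ay+2\mu\alpha_0a(\bar r-1)+v_1,\tag{11}$$
where $v_1=\mu\alpha_0a(2-a)$.

Suppose that $\mathrm{cut}(\mathcal G)\le c_0$. Applying (9) with $\eta=\eta_0+2\mu\alpha_0a$ gives
$$V(s_0)\overset{(i)}\le\sup_{r\ge0}\Big\{\|\mathbb E_{\mathbb P}[rz]\|^2-\mathbb E_{\mathbb P}f_\theta(r)-\eta(\bar r-1)\Big\}+o(1)\overset{(ii)}\le v_1+U_{\rm no}+o(1).$$
Here (i) expands the conjugate and maximizes over $u$. For (ii), use (11), apply Lemma 6 to each block, and then apply the definition of $U_{\rm no}$ to each coordinate.

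Suppose that $\mathrm{cut}(\mathcal G)\ge c_1$. Choose $2pn_0$ of the blocks uniformly at random. According to a fair coin, set $y$ equal to $y^\star$ on all chosen blocks, or to $\mathbf1-y^\star$ on all of them. Set $y=0$ on the other blocks.

Each coordinate has mean $p$. Every outcome has exactly $pm$ ones and satisfies $y^\top Ay\ge(1+\omega\epsilon_0)pm$. Thus the vectors $r=a\mathbf1+(b-a)y$ are admissible in (10). Take $u=\mathbb E_{\mathbb P}[rz]$, so that $\|u\|^2\le C_1$. If $\varrho^2>C_1$, then (10) and (11) give
$$V(s_0)\ge v_1+U_{\rm yes}-\iota C_1\ge v_1+U_{\rm yes}-\Gamma/8.$$

**Step 4: the value at $S$.** Taking $r=\mathbf1$ and $u=0$ in (10) gives $V(S)\ge-f_\theta(1)$.

For the reverse bound, choose $y_0\in\partial f_\theta(1)$, which exists because $1$ is an interior point of the domain. Smoothness gives
$$f_\theta^*(y_0+h)\le y_0-f_\theta(1)+h+Mh^2/2.$$
Apply (9) with $\eta=-y_0$. Using $\mathbb E_{\mathbb P}[zz^\top]\preceq2\mu I$ and $\|\bar z\|^2\le2\mu$, we find for $S>\iota+4M\mu$ that
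$$V(S)\le-f_\theta(1)+\frac{2\mu}{S-\iota-4M\mu}+o(1).$$
Choose a rational $S>s_0$ that makes the fraction at most $\Gamma/8$. Then choose $\varrho_0>\sqrt{C_1}$ so that both $o(1)$ terms are at most $\Gamma/8$ for all $\varrho\ge\varrho_0$. The lemma follows with $v_0=v_1+U_{\rm no}+f_\theta(1)+\Gamma/8$. ∎

## E Proof of Theorem 3

**The reduction.** Fix an integer $\varrho\ge\max(\varrho_0,4\sqrt\mu)$. Divide $[s_0,S]$ into $n_1$ cells $[s_j,s_{j+1}]$ of equal length $h\le\Gamma/(16\varrho^2)$. Set
$$\lambda=3S/h,\qquad\varepsilon=\min\big\{\tfrac12,\ \Gamma/(16S\varrho^2)\big\}.$$
For $j=0,\dots,n_1-1$, form the instance of Lemma 5 with $s=s_j$ and the points (4). The numbers $\lambda,\beta,n_1,\varepsilon$ do not depend on the graph or its size.

We check that these instances lie in $\mathcal I(C)$ for a constant $C$. The bounds on $G,L,\sigma$ follow from (2), and $\Delta\le1$ follows from Lemma 5. The nominal points have equal norms, so
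$$\mathrm{Var}_\nu\,c(\zeta,\cdot)\le\frac{4\|\zeta\|^2}{m+2}+\frac14\le\frac{8\mu}{\varrho^2}+\frac14\le\frac34,\qquad\mathrm{Var}_{\mathbb P}\,c(\cdot,\xi)\le\frac{8\mu}{\varrho^2}\le\frac12.$$

Let $x_j^*$ be the minimizer of instance $j$. By Lemma 5, $-\varrho^2x_j^*$ is a subgradient of $V$ at an interior point of cell $j$. The slopes of $V$ are monotone, so their oscillations over the open cells sum to at most $\varrho^2$. If $|x_j-x_j^*|\le\varepsilon$ for all $j$, then
$$\Big|V(s_0)-V(S)-h\varrho^2\sum_jx_j\Big|\le h\varrho^2+S\varrho^2\varepsilon\le\Gamma/8.\tag{12}$$
By Lemma 9, comparing $h\varrho^2\sum_jx_j$ with a fixed rational close to $v_0+\Gamma/4$ separates the two kinds of graphs. For a randomized algorithm, take each $x_j$ to be the median of a constant number of runs. The test then succeeds with probability at least $2/3$.

**Part (a).** Berman and Karpinski (1999) show that, for some constants $0<c_0<c_1\le1$, it is NP-hard to distinguish $3$-regular graphs with $\mathrm{cut}\le c_0$ from those with $\mathrm{cut}\ge c_1$. We may take these constants to be rational.

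It remains to round the points (4). Moving each point by at most $\upsilon$ changes $V$ by at most $2\varrho\upsilon$. Thus $O(\log m)$ bits per coordinate suffice to change $V$ by at most $\Gamma/32$ and to keep both variances below $1$. Inequality (12) holds for the rounded points. The total error is at most $3\Gamma/16<\Gamma/4$, which proves (a).

**Part (b).** Use the construction with $c_0=2/3$ and $c_1=1$, and let $12$ divide $N$. Let $\mathcal G_0$ be a disjoint union of copies of $K_4$, and let $\mathcal G_1$ be a disjoint union of copies of $K_{3,3}$. Their cut values are $2/3$ and $1$.

Apply a uniformly random orthogonal matrix to the points (4). This changes neither $V$ nor the bounds in Assumption 2. Given the sampled indices, the law of the rotated samples depends only on their Gram matrix, which is a submatrix of $m\mu A$.

Each index corresponds to a vertex. By (8), an entry of $A$ is the same for the two graphs unless its two vertices are adjacent in one of them. For two independent indices, this has probability at most $6/N$. The laws of $k$ samples under the two graphs therefore have total variation distance at most $3k^2/N$.

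The reduction distinguishes the graphs with probability at least $2/3$, so it must use $k\ge\sqrt N/3$ samples in total. It runs the algorithm a constant number of times, and $m=2Nn_0$. This proves (b).

We take the larger $C$ and the smaller $\varepsilon$ from the two parts. The claim about stationary points follows from Lemma 5. ∎

**Nominal points inside the ball.** Lemma 9 holds for every $\varrho\ge\varrho_0$, so we may instead take $\varrho=\Theta(\sqrt m)$ with $\varrho\ge\sqrt{2\mu m}+1$. Then $\|\zeta_i\|\le1$, and $\lambda,1/\beta,1/\varepsilon,n_1$ are all $O(m)$. With $O(\log m)$ runs per median, the reduction remains polynomial. This proves the last claim of Remark 4.

## F Proof of Theorem 10

Let $\kappa=1/(1-\theta t_f)$. This proof does not use the bound on $\mathrm{Var}_{\mathbb P}\,c$ or the constant $\Delta$. It therefore applies to $\hat{\mathbb P}$ as well.

**Step 1: the pointwise problem.** A feasible coupling has a density $q\ge0$ with respect to $\mathbb P\otimes\nu$, with $\mathbb E_\nu q=1$ for each $\zeta$. Writing $\rho=1-\theta+\theta\bar q$, we have
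$$F_\theta(x)=\sup_q\ \mathbb E_\nu\big[\langle q,Z\rangle_{\mathbb P}-\tau\rho\,\mathbb E_{\mathbb P}f(q/\rho)\big].$$
For any functions $h$ and $q\ge0$ of $\zeta$, Fenchel's inequality gives
$$\langle q,h\rangle_{\mathbb P}-\rho\,\mathbb E_{\mathbb P}f(q/\rho)\le\rho\,\mathbb E_{\mathbb P}f^*(h+\theta\psi(h))-\theta\bar q\,\psi(h)=(1-\theta)\psi(h).\tag{13}$$
Equality holds at $q=q(h)$, because then $q/\rho=R(h)$. Thus $(1-\theta)\psi$ is convex with subgradient $q(h)$, and $F_\theta(x)\le\mathcal L(x,\eta)$ for all $\eta$. At $q=q(h)$ we have $0\le q\le\kappa t_f$ and $\rho\le\kappa$.

The fixed-point equation gives $|\psi(h)-\psi(h')|\le\kappa t_f\|h-h'\|_1$. Hence $\|R(h)-R(h')\|_2\le M\kappa\|h-h'\|_2$. By (5), pointwise in $\zeta$,
$$|q-q'|\le\kappa|R-R'|+\kappa^2\theta t_f|\bar R-\bar R'|.\tag{14}$$
So $q(\cdot)$ is $M\kappa^3$-Lipschitz in $L^2(\mathbb P)$, and it is the gradient of $(1-\theta)\psi$. This proves the formulas for $\nabla_1\mathcal L$ and $\nabla_2\mathcal L$. It also shows that $\mathcal L$ is $(M\kappa^3/\tau)$-smooth in $\eta$, and $K$-smooth in $x$ with $K=\kappa t_fL+G^2M\kappa^3/\tau$.

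**Step 2: strong duality.** Let $\eta^\circ=\mathbb E_\nu Z$. For each $\zeta$, $\mathbb E_\nu(Z-\eta^\circ)^2\le(\sigma+\lambda\delta)^2$. The Lipschitz bound on $\psi$ then gives $\mathcal L(x,\eta^\circ)-\mathbb E_{\mathbb P}\eta^\circ\lesssim1$.

Fix $c_3\in(0,1)$ with $(1+c_3)/(1-c_3)<t_f$. Applying (13) with $q=1+c_3\,\mathrm{sign}(\eta^\circ-\eta)$ gives
$$\mathcal L(x,\eta)-\mathcal L(x,\eta^\circ)\ge c_3\|\eta-\eta^\circ\|_1-C_3,\qquad C_3\lesssim1.\tag{15}$$
So $\mathcal L(x,\cdot)$ has a minimizer $\eta^*$. Let $h^*,\psi^*,R^*,q^*,\rho^*$ be the associated objects, with $h^*=(Z-\eta^*)/\tau$. Optimality gives $\mathbb E_\nu q^*=1$. Thus $q^*$ is feasible and attains equality in (13), and $F_\theta(x)=\mathcal L(x,\eta^*)$.

Keeping $q^*$ and $\eta^*$ fixed, we obtain for every $x'$
$$F_\theta(x)+\mathbb E_\nu\big[\bar q^*\,(\ell(x';\xi)-\ell(x;\xi))\big]\le F_\theta(x')\le\mathcal L(x',\eta^*).$$
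The two outer functions are smooth in $x'$, with the same value and gradient at $x$. Hence $\nabla F_\theta(x)=\nabla_1\mathcal L(x,\eta^*)$, and (6) holds.

**Step 3: the error bound.** If $\|\nabla_2\mathcal L(x,\eta)\|_\infty>c_3/2$, then (7) follows from $\|\nabla_1\mathcal L\|\le G\kappa t_f$.

Otherwise, convexity bounds the left side of (15) by $\frac{c_3}2\|\eta-\eta^\circ\|_1$. Thus $\|\eta-\eta^\circ\|_1\lesssim1$, and the same bound holds for $\eta^*$. Therefore
$$\|\nabla F_\theta(x)-\nabla_1\mathcal L(x,\eta)\|^2\le G^2\,\mathbb E_\nu\|q-q^*\|_2^2\overset{(i)}\le\frac{G^2M\kappa^3}\tau\langle\nabla_2\mathcal L(x,\eta),\eta-\eta^*\rangle_{\mathbb P}\overset{(ii)}\lesssim\|\nabla_2\mathcal L(x,\eta)\|_\infty,$$
where (i) is cocoercivity of the gradient of the smooth convex function $(1-\theta)\psi$, and (ii) is Hölder's inequality. ∎

## G Proof of Lemma 11

We first bound $\eta^*-\eta^\circ$ pointwise. Appendix F gives $\|\eta^*-\eta^\circ\|_1\lesssim1$, and hence $\mathbb E_\nu|\psi^*|\lesssim1$. Fix $\zeta$, and let
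$$X=(Z-\eta^\circ)/\tau+\theta\psi^*,\qquad t^*=(\eta^\circ(\zeta)-\eta^*(\zeta))/\tau.$$
The equation $\mathbb E_\nu q^*=1$ says that $t^*$ minimizes the convex function
$$t\mapsto\mathbb E_\nu[\rho^*f^*(X+t)]-t.$$
Here $\mathbb E_\nu\rho^*=1$ and $\mathbb E_\nu[\rho^*|X|]\lesssim1$. Moreover,
$$y+c_3|y|-\max\{f(1-c_3),f(1+c_3)\}\le f^*(y)\le f^*(0)+t_f|y|.$$
Comparing the values at $t^*$ and at $0$ gives $|t^*|\lesssim1$. Therefore $\mathbb E_\nu\|h^*\|_2^2\lesssim1$.

Now evaluate the empirical objects at the restriction of $\eta^*$ to the sample. For each $\xi$, the contraction property gives
$$|\hat\psi-\psi^*|\le\kappa\,\big|(\mathbb E_{\hat{\mathbb P}}-\mathbb E_{\mathbb P})f^*(h^*+\theta\psi^*)\big|.$$
The right side has mean square at most $\kappa^2t_f^2\|h^*\|_2^2/k$ over the sample. At every sampled point, $|\hat R-R^*|\le M|\hat\psi-\psi^*|$. Also, $(\mathbb E_{\hat{\mathbb P}}-\mathbb E_{\mathbb P})R^*$ has mean square at most $t_f^2/k$.

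Apply (14) with the two averages $\mathbb E_{\hat{\mathbb P}}\hat R$ and $\mathbb E_{\mathbb P}R^*$. This yields
$$\mathbb E\,\mathbb E_\nu\max_\zeta|\hat q-q^*|^2\lesssim1/k,$$
where the maximum is over the sample. Since $\mathbb E_\nu q^*=1$ and $q^*$ is bounded, we obtain
$$\mathbb E\|\nabla_2\hat{\mathcal L}(x,\eta^*)\|_\infty\lesssim k^{-1/2},\qquad\mathbb E\|\nabla_1\hat{\mathcal L}(x,\eta^*)-\nabla F_\theta(x)\|^2\lesssim k^{-1}.$$
Inequality (7) for $\hat{\mathbb P}$ completes the proof. ∎

## H Proof of Theorem 12

We use the standard SGD argument of Ghadimi and Lan (2013), allowing for bias. Suppose that a function $\Phi$ satisfies the descent inequality (6) with constant $K'$ and has expected initial gap $\Delta'$. Suppose that its gradient estimates have norm at most $G'$ and mean-square bias at most $b'$.

We have $\langle\nabla\Phi,g\rangle\ge\frac12\|\nabla\Phi\|^2-\frac12\|g-\nabla\Phi\|^2$ for every vector $g$. Apply this to the conditional mean of each estimate, and sum the descent inequality over $T$ steps of size $T^{-1/2}$. A uniformly chosen iterate then satisfies
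$$\mathbb E\|\nabla\Phi\|^2\le\frac{2\Delta'+K'G'^2}{\sqrt T}+b'.\tag{16}$$

**Inner loop.** We work in $L^2(\hat{\mathbb P})$. The estimates $1-\hat q$ are unbiased and bounded by $\kappa t_f$, and $K'=M\kappa^3/\tau$. The function $\hat{\mathcal L}(x_t,\cdot)$ is $\kappa t_f$-Lipschitz in $L^1(\hat{\mathbb P})$. Both $\eta^0$ (in expectation) and the minimizer are at $L^1$ distance $\lesssim1$ from $\eta^\circ$, so $\Delta'\lesssim1$.

With $T=k^4$, inequality (16) gives $\mathbb E\|\nabla_2\hat{\mathcal L}(x_t,\eta)\|_2^2\lesssim k^{-2}$. On the sample, $\|\cdot\|_\infty\le\sqrt k\,\|\cdot\|_2$. Thus (7) and Lemma 11 give
$$\mathbb E\|\nabla_1\hat{\mathcal L}(x_t,\eta)-\nabla F_\theta(x_t)\|^2\lesssim k^{-1/2}.$$

**Outer loop.** The estimate in step 3 has conditional mean $\nabla_1\hat{\mathcal L}(x_t,\eta)$ and norm at most $G\kappa t_f$. Applying (16) with $T=k$ and $b'\lesssim k^{-1/2}$ proves the stated bound. Markov's inequality gives the probability statement.

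**Cost.** The algorithm draws $k^2$ nominal samples and $O(k^5)$ reference samples. It suffices to compute each $\hat q$ with uniform error $1/k$, since this adds $\lesssim k^{-2}$ to $b'$ in both loops. The fixed-point iteration for $\hat\psi$ converges linearly. It reaches this accuracy in an expected number of steps logarithmic in $k$ and the problem constants, and each step costs $O(k)$ evaluations. ∎
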